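\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator*{\esssup}{ess\,sup}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\Ob{\overline{\Omega}}
\def\cA{\mathcal{A}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}
\newtheorem{exam}[teo]{Example}

\title{Optimal regularity in the design of low-congestion regions}
\author{Claude}
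\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the low-congestion region of a transport model is penalized by its measure, the optimal design is a mixture of two regimes. It is governed by a potential $u$ minimizing a convex functional whose integrand is not differentiable along a sphere; in the quadratic case this is the two-phase problem of Murat and Tartar. We determine the optimal interior regularity in the plane: for smooth sources $|\nabla u|$ is Lipschitz and $u$ is of class $C^{1,1/2}$, and an explicit example shows that the exponent $1/2$ cannot be improved. The same estimates hold for the stress in the relaxed problem of optimal torsion. We also prove that $u$ is of class $C^1$ in every dimension.
\end{abstract}

\maketitle

\section{Introduction}\label{sintro}

A city cannot afford to improve all of its roads, so deciding where congestion should be reduced is a shape optimization problem. Once an optimal plan is known to exist, one would like to know how the traffic behaves under it, above all near the places where the improved region ends.

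We work with the model of Buttazzo, Carlier and Guarino Lo Bianco \cite{bcg}. The city is a bounded Lipschitz domain $\O\subset\R^d$, and $f=f^+-f^-\in L^2(\O)$ is the difference between the densities of residents and of workplaces. A flux $\sigma$ costs $H_1(\sigma)$ in a region $C$ chosen by the planner, and $H_2(\sigma)\ge H_1(\sigma)$ elsewhere. Throughout the paper $H_1$ and $H_2$ are smooth radial functions with
\[
H_i(0)=0,\qquad \kappa^{-1}I\le D^2H_i\le I
\]
for some $\kappa\ge1$. If the price of $C$ is $k|C|$ with $k>0$, one is led (see \cite[Section 3]{bcg}) to the relaxed problem
\be\label{relax}
\min\Big\{\int_\O H(\sigma)\,dx\ :\ -\dive\sigma=f\hbox{ in }\O,\ \sigma\cdot n=0\hbox{ on }\partial\O\Big\},
\ee
where $H=\big(H_2\wedge(H_1+k)\big)^{**}$, and to its dual
\be\label{dual}
\min_{u\in H^1(\O)}\int_\O\big(H^*(\nabla u)-fu\big)\,dx,\qquad H^*=H_2^*\vee(H_1^*-k).
\ee
The solution $u$ of \eqref{dual}, which we call the {\it potential}, is unique up to a constant. An admissible flux is optimal exactly when $\sigma\in\partial H^*(\nabla u)$.

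The model case is
\be\label{quad}
H_1(\sigma)=\frac{|\sigma|^2}{2\kappa},\qquad H_2(\sigma)=\frac{|\sigma|^2}{2},\qquad k=\frac{\kappa-1}{2},\qquad\kappa>1,
\ee
where the optimality condition reads
\be\label{optcond}
\sigma=a\nabla u,\qquad 1\le a\le\kappa,\qquad a=\begin{cases}1&\hbox{where }|\nabla u|<1,\\ \kappa&\hbox{where }|\nabla u|>1,\end{cases}
\ee
and the optimal density of low-congestion roads is $\theta=(a-1)/(\kappa-1)$. Thus the direction of $\nabla u$ gives the routes, and its modulus separates the low-congestion region from the normally congested one. Between them lies a mixing zone, in which $u$ solves the eikonal equation.

In case \eqref{quad} this is the problem of mixing two conductors so as to minimize the compliance, which goes back to Murat and Tartar \cite{muta}. Exchanging the roles of $H$ and $H^*$ gives the relaxed problem of the two-material bar of maximal torsional rigidity, see \cite{muta,gkr,ksw}. For these problems $\nabla u$, respectively the stress, is known to be bounded and of class $H^1$; we refer to \cite{camu,cd1,cd2} and, for $p$-growth, to \cite{ccv}. In the plane, continuity is obtained by the methods of \cite{dss,save,lle,lala}, which give no H\"older modulus. In higher dimension the results of \cite{cofi} give the continuity of $(|\nabla u|-1)_+$, and for general strictly convex integrands the gradient may be discontinuous \cite{moo}. To our knowledge no H\"older exponent was known for $\nabla u$, even in the plane. The related problem with the constraint $|\nabla u|\le1$ has $C^{1,1}$ solutions (see for instance \cite{bov} and references therein), but this turns out to be a misleading guide.

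Our main result is that for $d=2$ and smooth $f$
\[
|\nabla u|\in{\rm Lip}_{loc}(\O)\qquad\hbox{and}\qquad u\in C^{1,1/2}_{loc}(\O)
\]
(Theorem \ref{tmain}), and that the exponent $1/2$ is optimal for every $\kappa>1$ (Theorem \ref{tsharp}). In our example it is attained at points where the mixing zone pinches off and the two pure regions touch. The estimates also hold for the stress in the torsion problem (Corollary \ref{ctors}). In every dimension we prove that $u\in C^1(\O)$ when $f$ is bounded and $H_2-H_1$ is nondecreasing in $|\sigma|$ (Theorem \ref{tc1}).

The main point is the Lipschitz bound for $|\nabla u|$, proved in Section \ref{slip}. If it failed at a point, we could build a second solution having a contact of second order with $u$ there, and a count of contact points would contradict the value of a topological degree. This scheme is classical for minimal surfaces \cite{fios}, and so is the use of the hodograph plane for sharp planar regularity \cite{iwma}. Here the ellipticity ratio is unbounded and, since $f\ne0$, the hodograph equation is nonlinear. The second solution exists with uniform bounds because the ellipticity ratio has a bounded {\it integral} in the radial variable.

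\section{Regularization of the dual problem}\label{sreg}

In this section we fix the class of problems and collect the estimates that hold in every dimension. We consider integrands $F(\xi)=\phi(|\xi|)$ such that
\be\label{hyp}
F-\tfrac12|\cdot|^2\hbox{ is convex},\quad F(0)=0,\quad F\hbox{ is smooth near }0,\quad\phi'(r)\le\kappa r.
\ee
The function $H^*$ is of this type, because $I\le D^2H_i^*\le\kappa I$ and $H^*=H_2^*$ near the origin. In order to include the torsion problem we allow for a smooth vector field $V$, and we study local minimizers $u\in H^1_{loc}$ of
\be\label{func}
\int\big(F(\xi)-fu\big)\,dx,\qquad\xi:=\nabla u+V,
\ee
with $f$ locally bounded. For problem \eqref{dual} we have $V=0$. The letter $K$ denotes constants that may change from line to line.

Let $\rho_\eps$ be a smooth probability density supported in $(1-\eps,1+\eps)$ and set
\[
F_\eps(\xi)=\int t^{-2}F(t\xi)\rho_\eps(t)\,dt.
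\]
Then $F_\eps$ is smooth, has a bounded Hessian, satisfies \eqref{hyp} with the same $\kappa$, and $|F_\eps-F|\le K\eps|\xi|^2$. Given a ball $B$, let $u_\eps$ minimize \eqref{func} on $B$ with boundary values $u$ and with $F_\eps$ in place of $F$; if $f$ is not smooth we also mollify it. By classical elliptic theory \cite{gt}, $u_\eps$ is smooth in $B$. By uniform convexity, $\xi_\eps:=\nabla u_\eps+V\to\xi$ in $L^2(B)$.

The following estimates are proved in Appendix \ref{Aa}. Their constants depend on $F$ only through $\kappa$, so they apply uniformly to the functions $u_\eps$.

\begin{prop}\label{pest}
Let $u$ minimize \eqref{func} in $B_1$ for its own boundary values, with $|f|,|DV|,|D^2V|\le1$. Then
\be\label{est1}
\|\xi\|_{L^\infty(B_{1/2})}+\|D\xi\|_{L^2(B_{1/2})}\le K\big(1+\|\xi\|_{L^2(B_1)}\big).
\ee
Moreover, if $\|\xi\|_{L^2(B_1)}\le M$, $|\ell|\le M$ and $|e|=1$, then
\be\label{est2}
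\esssup_{B_{1/4}}\xi\cdot e\le\ell+K_M\big|\{\xi\cdot e>\ell\}\cap B_1\big|^{1/(2d)}.
\ee
\end{prop}

The proposition applies in every small ball $B_r(x_0)$, after passing to $u(x_0+rx)/r$, $V(x_0+rx)$ and $rf(x_0+rx)$.

\begin{cor}\label{ccont}
Let $u$ be a local minimizer of \eqref{func}. If
\be\label{vmo}
\liminf_{r\to0}\ \inf_{\bar\xi\in\R^d}\ r^{-d}\int_{B_r(x_0)}|\xi-\bar\xi|^2\,dx=0,
\ee
then the essential oscillation of $\xi$ on $B_r(x_0)$ tends to zero with $r$. If $d=2$, then $\xi$ is continuous and $\xi_\eps\to\xi$ locally uniformly in $B$.
\end{cor}

\begin{proof}
For the first claim, apply \eqref{est2} with $e=\pm e_i$ and $\ell=\bar\xi\cdot e+\delta$ along the radii given by \eqref{vmo}, and let $\delta\to0$. If $d=2$, condition \eqref{vmo} holds at every point, by the Poincar\'e inequality and \eqref{est1}. Finally, if $|\xi-\xi(x_0)|<\delta$ on $B_r(x_0)$, the set $\{|\xi_\eps-\xi(x_0)|>2\delta\}\cap B_r(x_0)$ has measure tending to zero. So \eqref{est2} gives $|\xi_\eps-\xi|\le K\delta$ on $B_{r/4}(x_0)$ for small $\eps$.
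\end{proof}

\section{A Lipschitz bound for the modulus of the gradient}\label{slip}

In this section $d=2$, all the data are smooth, and we consider the Euler--Lagrange equation
\be\label{el}
-\dive\nabla F(\nabla u+V)=f.
\ee
What matters in the next statement is that no upper bound on $D^2F$ is involved.

\begin{prop}\label{plip}
Let $F$ be smooth and satisfy \eqref{hyp}. Let $u$ be a smooth solution of \eqref{el} in a disc $B_R(x_0)$ on which $0<r_0<|\xi|<r_1$. Then
\[
\big|\nabla|\xi|(x_0)\big|\le K,
\]
where $K$ depends only on $\kappa,r_0,r_1,R$ and on bounds for $f$, $V$ and finitely many of their derivatives.
\end{prop}

\begin{proof}
All constants and smallness conditions below depend only on the quantities just listed. We may assume that $x_0=0$ and, adding a linear function to $u$, that $V(0)=0$. On the annulus $\cA=\{r_0\le|\eta|\le r_1\}$ we use polar coordinates $(r,\omega)$ and the variable $s=\log r$, which ranges in an interval $J$. Entries of matrices refer to the frame $(e_r,e_\omega)$ at $\eta$. We set $a=\phi'(r)/r$ and $\lambda=r\phi''(r)/\phi'(r)$. By \eqref{hyp},
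\be\label{lambda}
1\le a\le\kappa,\qquad\lambda\ge\frac1\kappa,\qquad\int_J\lambda\,ds=\log\frac{\phi'(r_1)}{\phi'(r_0)}\le K.
\ee

\smallskip
{\it Step 1: the equation in the hodograph plane.} For a small $\rho<R$ there is a smooth function $W$ on $\overline B_\rho\times\cA$ such that
\be\label{W}
|\nabla_xW(x,\eta)+V(x)|=|\eta|,\qquad W(0,\eta)=0,\qquad\nabla_xW(0,\eta)=\eta.
\ee
It is obtained by the method of characteristics, from the datum $W=0$ on the noncharacteristic line $x\cdot\eta=0$. If $V=0$ we simply have $W=x\cdot\eta$, and what follows is the usual Legendre transform.

Let $E=(\partial_{\eta_i}\partial_{x_j}W)_{ij}$. By \eqref{W},
\be\label{E}
E=I+O(|x|),\qquad D_\eta^2W=O(|x|^2),\qquad E(\nabla_xW+V)=\eta.
\ee
We take $\rho$ so small that $|E-I|\le1/4$. Then $x\mapsto\nabla_\eta W(x,\eta)$ is injective, its image contains $B_{\rho/2}$, and $|\nabla_\eta W-x|\le|x|/4$. We may also assume that $\eta\mapsto\nabla_xW(x,\eta)+V(x)$ is a diffeomorphism of $\cA$, since it preserves each circle and is $C^1$-close to the identity.

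Let $L\in C^2(\cA)$, with $z:=\nabla L$ small. The relation
\be\label{rel}
\nabla_\eta W(x,\eta)=z
\ee
defines $x$ as a smooth function of $(\eta,z)$, with $|x|\le2|z|$. Put $\cM=D^2L-D^2_\eta W(x,\eta)$. Near a point where $\cM$ is invertible, \eqref{rel} can be solved as $\eta=\eta_v(x)$, with $D\eta_v=\cM^{-1}E$. The function $v(x)=W(x,\eta_v(x))-L(\eta_v(x))$ then satisfies
\be\label{v}
\nabla v=\nabla_xW(x,\eta_v),\qquad D^2v=D_x^2W+E^T\cM^{-1}E.
\ee
We call $v$ a {\it branch} of $L$. We have $|\nabla v+V|=|\eta_v|$ and $r\,da/dr=(\lambda-1)a$, so the last identity in \eqref{E} gives
\[
\dive\nabla F(\nabla v+V)=a\big(\Delta_xW+\dive V+\tr(\Gamma\cM^{-1})\big),\qquad
\Gamma:=EE^T+(\lambda-1)e_r\otimes e_r.
\]
Write $r\cM=(m_{ij})$ and $p=(f/a+\Delta_xW+\dive V)/r$. Then $v$ solves \eqref{el} if and only if
\be\label{hod}
\Gamma_{22}m_{11}-2\Gamma_{12}m_{12}+\Gamma_{11}m_{22}=-p\,(m_{11}m_{22}-m_{12}^2).
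\ee
Notice that $\Gamma={\rm diag}(\lambda,1)+O(|z|)$, where the error does not involve $\lambda$. For small $z$ and $m_{22}$, equation \eqref{hod} is therefore equivalent to
\be\label{m11}
m_{11}=\frac{-\Gamma_{11}m_{22}+2\Gamma_{12}m_{12}+p\,m_{12}^2}{\Gamma_{22}+p\,m_{22}},
\ee
and it implies
\be\label{det}
r^2\det\cM=-\frac{\Gamma_{11}m_{22}^2-2\Gamma_{12}m_{12}m_{22}+\Gamma_{22}m_{12}^2}{\Gamma_{22}+p\,m_{22}}<0
\quad\hbox{unless }m_{12}=m_{22}=0.
\ee

We now write $L=rY(s,\omega)$ and $rD^2L=(l_{ij})$, so that
\[
z=(Y+Y_s)e_r+Y_\omega e_\omega,\quad l_{11}=Y_{ss}+Y_s,\quad l_{12}=Y_{s\omega},\quad l_{22}=Y_s+Y+Y_{\omega\omega}.
\]
The differences $m_{ij}-l_{ij}$ are smooth functions of $(\eta,z)$ of order $|z|^2$. Hence \eqref{m11} takes the form
\be\label{Y}
\cL Y:=l_{11}+\lambda l_{22}=\lambda\,Q_1(s,\omega,z,l_{22})+Q_2(s,\omega,z,l_{12},l_{22})=:\cQ(Y),
\ee
where $Q_1=l_{22}-m_{22}/(\Gamma_{22}+p\,m_{22})$ and $Q_2$ collects the terms without $\lambda$. Both $Q_i$ vanish together with their first derivatives at $(z,l_{12},l_{22})=0$. They depend on $F$ only through the value of $a$, so their derivatives in all the variables other than $s$ are uniformly bounded. It will be essential that $Q_1$ does not depend on $l_{12}$.

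\smallskip
{\it Step 2: the linear problem.} Denote by $|\cdot|_j$ the norm of $H^j(S^1)$ in the variable $\omega$, and set
\[
\|Y\|=\sup_J\big(|Y|_3+|Y_s|_2\big)+\Big(\int_J\big(|Y_s|_3^2+\lambda|Y|_4^2\big)ds\Big)^{1/2},\qquad
\|g\|_*=\Big(\int_J\frac{|g|_2^2}{\lambda}\,ds\Big)^{1/2}.
\]
We claim that $\cL$ has a linear right inverse $\cR$ with $\|\cR g\|\le K\|g\|_*$. Let $\mu=r\phi'(r)$, so that $1/K\le\mu\le K$ and $\mu_s=(1+\lambda)\mu$. For the $n$-th Fourier coefficient $y(s)$ of $Y$, the equation $\cL Y=g$ is
\be\label{ode}
(\mu y')'-\mu\lambda(n^2-1)y=\mu g_n.
\ee
Put $G_n^2=\int_J|g_n|^2/\lambda\,ds$. For $|n|\ge2$ we solve \eqref{ode} with $y=0$ at both ends of $J$. Multiplying by $n^2\bar y$ gives
\[
\int_J\big(n^2|y'|^2+\lambda n^4|y|^2\big)ds\le KG_n^2.
\]
By \eqref{ode}, \eqref{lambda} and the Cauchy--Schwarz inequality, $\int_J|(\mu y')'|\,ds\le KG_n$. Therefore
\[
\sup_J\big(|y'|+|ny|\big)\le KG_n.
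\]
For $|n|\le1$ we solve \eqref{ode} with zero Cauchy data at the left end of $J$; Gronwall's lemma and \eqref{lambda} give $\sup_J(|y|+|y'|)\le KG_n$. Summing over $n$ proves the claim. It also shows that $\cR g\in C^0(J;H^3)\cap C^1(J;H^2)$.

We need four elements of the kernel of $\cL$. Two are $\cos\omega$ and $\sin\omega$, for which $L$ is linear. Next, let $y$ solve \eqref{ode} with $n=2$, $g_n=0$, and $y=y'=1/2$ at the left end. The functions $\alpha=2y'$ and $\beta=3y-y'$ start from the value $1$ and satisfy
\[
\alpha'=-\alpha+2\lambda\beta,\qquad\beta'=2\alpha-\lambda\beta.
\]
This system is cooperative, so they stay positive, and \eqref{lambda} gives $1/K\le\alpha,\beta\le K$. For $Y=c\,y(s)\cos(2\omega+\omega_0)$ we have
\be\label{saddle}
(l_{12},l_{22})=-c\big(\alpha\sin(2\omega+\omega_0),\ \beta\cos(2\omega+\omega_0)\big).
\ee
Let $\cK$ be the span of $\cos\omega$, $\sin\omega$, $y\cos2\omega$ and $y\sin2\omega$. Put $\eta_0=\xi(0)$ and $\Pi Y=(z,l_{12},l_{22})(\eta_0)\in\R^4$. Then $|\Pi Y|\le K\|Y\|$ for every $Y$, and by \eqref{saddle} the restriction of $\Pi$ to $\cK$ has an inverse of norm at most $K$. Correcting $\cR g$ by an element of $\cK$, we may thus assume that $\Pi\cR=0$.

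\smallskip
{\it Step 3: a family of exact solutions.} We claim that for every $b\in\R^2\setminus\{0\}$ with $|b|$ small enough, \eqref{hod} has a solution $L\in C^2(\cA)$ such that
\be\label{family}
\nabla L(\eta_0)=0,\quad(m_{12},m_{22})(\eta_0)=b,\qquad|\nabla L|\le K|b|\ \hbox{ and }\ \det\cM<0\ \hbox{ on }\cA.
\ee
Fix $s$, and let $U,\tilde U$ be two values of the argument $(z,l_{22})$ of $Q_1$, or of the argument $(z,l_{12},l_{22})$ of $Q_2$, small in $H^1(S^1)$. Then $Q_i(U)-Q_i(\tilde U)=Q'\cdot(U-\tilde U)$, where $Q'$ is the average of $D_UQ_i$ on the segment joining them. Since $D_UQ_i$ vanishes at $U=0$, the chain rule gives $|Q'|_j\le K(|U|_j+|\tilde U|_j)$ for $j=1,2$. Hence
\[
|Q_i(U)-Q_i(\tilde U)|_2\le K\big(|U|_1+|\tilde U|_1\big)|U-\tilde U|_2+K\big(|U|_2+|\tilde U|_2\big)|U-\tilde U|_1.
\]
In both cases $\sup_J|U|_1\le K\|Y\|$. By \eqref{lambda} we also have $\int_J\lambda|U|_2^2\,ds\le K\|Y\|^2$ for the argument of $Q_1$, and $\int_J\lambda^{-1}|U|_2^2\,ds\le K\|Y\|^2$ for the argument of $Q_2$. Therefore, for small $\|Y\|$ and $\|\tilde Y\|$,
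\[
\|\cQ(Y)-\cQ(\tilde Y)\|_*\le K\big(\|Y\|+\|\tilde Y\|\big)\|Y-\tilde Y\|.
\]
Take $Y^0\in\cK$ with $\Pi Y^0=(0,b)$, so that $\|Y^0\|\le K|b|$. For small $|b|$, the map $g\mapsto\cQ(Y^0+\cR g)$ is a contraction of the ball $\{\|g\|_*\le|b|\}$, and its fixed point satisfies $\|g\|_*\le K|b|^2$. Then $Y=Y^0+\cR g$ solves \eqref{Y}, with $\Pi Y=(0,b)$. The functions $z,l_{12},l_{22}$ are continuous, and by the equation so is $l_{11}$; thus $L\in C^2(\cA)$. By \eqref{saddle},
\[
|(m_{12},m_{22})|\ge|b|/K-K|b|^2>0\qquad\hbox{on }\cA,
\]
and \eqref{det} gives $\det\cM<0$. This proves \eqref{family}.

\smallskip
{\it Step 4: a contact of second order.} Define $\eta_u(x)$, in the interior of $\cA$, by $\nabla u(x)=\nabla_xW(x,\eta_u(x))$. Then $|\eta_u|=|\xi|$ and $\eta_u(0)=\eta_0$. With $r=|\eta_0|$, consider the symmetric matrix
\[
P=\frac1rD\eta_u(0)=\frac1r\big(D^2u(0)-D_x^2W(0,\eta_0)\big).
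\]
We have $\nabla|\xi|(0)=r(P_{11},P_{12})$, and \eqref{el} at the origin reads $\lambda P_{11}+P_{22}=-p$. Assume by contradiction that $\Lambda=|(P_{11},P_{12})|$ is large. Then
\[
-\det P=\lambda P_{11}^2+P_{12}^2+pP_{11}\ge\frac{\Lambda^2}{2\kappa}.
\]
So the second column $b=(-P_{12},P_{11})/\det P$ of $P^{-1}$ satisfies $0<|b|\le2\kappa/\Lambda$. Let $L$ be given by Step 3 for this $b$. The matrices $P^{-1}$ and $r\cM(\eta_0)$ have the same second column, and both satisfy \eqref{hod} at $(x,\eta)=(0,\eta_0)$. By \eqref{m11} they coincide. By \eqref{v}, the branch $v$ with $\eta_v(0)=\eta_0$ satisfies
\be\label{osc}
\nabla v(0)=\nabla u(0),\qquad D^2v(0)=D^2u(0).
\ee

\smallskip
{\it Step 5: counting the contact points.} Consider the continuous map
\[
\Phi(x)=\nabla_\eta W(x,\eta_u(x))-\nabla L(\eta_u(x)),\qquad x\in\overline B_\rho.
\]
On $\partial B_\rho$ we have $|\Phi(x)-x|\le\rho/4+K|b|<\rho$. Hence $\deg(\Phi,B_\rho,0)=1$.

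Let $\bar x$ be a zero of $\Phi$, and let $v$ be the branch defined near $\bar x$ with $\eta_v(\bar x)=\eta_u(\bar x)$. By \eqref{rel} and \eqref{v}, as $x\to\bar x$,
\[
\Phi=-(\cM+o(1))(\eta_u-\eta_v),\qquad\nabla(u-v)=(E^T+o(1))(\eta_u-\eta_v).
\]
So $\Phi=S\nabla(u-v)$ near $\bar x$, with $S$ continuous and $\det S<0$.

Being a $C^2$ solution of \eqref{el}, $v$ is smooth. The difference $w=u-v$ solves an equation $\dive(A(x)\nabla w)=0$ with $A$ smooth and positive definite, and $\nabla w(\bar x)=0$. By the theorem of Hartman and Wintner \cite{hawi} there are two possibilities. Either $w$ is constant near $\bar x$, or, after a linear change of variables, the Taylor expansion of $w-w(\bar x)$ starts with a nonzero harmonic polynomial of degree $N\ge2$. In the second case $\bar x$ is an isolated zero of $\nabla w$ of index $1-N$, hence an isolated zero of $\Phi$ of index $N-1\ge1$.

Every point of $\{\Phi=0\}$ is thus isolated or interior. The interior of this set is then open and closed in $B_\rho$, and so it is empty, because $\Phi\ne0$ near $\partial B_\rho$. Therefore $\Phi$ has finitely many zeros, all of positive index. The origin is one of them, and there $N\ge3$ by \eqref{osc}. It follows that $\deg(\Phi,B_\rho,0)\ge2$, a contradiction.
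\end{proof}

\section{Optimal regularity in the plane}\label{splane}

We can now pass to the limit in the regularized problems.

\begin{teo}\label{tmain}
Let $d=2$, let $F$ satisfy \eqref{hyp}, and let $f$ and $V$ be smooth. For every local minimizer of \eqref{func}, $|\xi|$ is locally Lipschitz and $\xi\in C^{0,1/2}_{loc}$. In particular, if $f$ is smooth in $\O$, the solution of \eqref{dual} satisfies
\[
|\nabla u|\in{\rm Lip}_{loc}(\O),\qquad u\in C^{1,1/2}_{loc}(\O).
\]
\end{teo}

\begin{proof}
By Corollary \ref{ccont}, $\xi$ is continuous. Near a point where $\xi=0$ it takes values in the set where $F$ is smooth, so $u$ is smooth there. Let then $\xi(x_0)\ne0$, and take the first axis in the direction of $\xi(x_0)$. By Corollary \ref{ccont} there is $R>0$ such that $|\xi_\eps-\xi(x_0)|\le|\xi(x_0)|/4$ in $B_{2R}(x_0)$ for all small $\eps$. Proposition \ref{plip} gives $|\nabla|\xi_\eps||\le K$ in $B_R(x_0)$, uniformly in $\eps$. This proves the first claim.

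Since
\[
(\xi_\eps\cdot\nabla)\xi_\eps=|\xi_\eps|\nabla|\xi_\eps|+(DV-DV^T)\xi_\eps,
\]
the integral curves of $\xi_\eps$ in $B_R(x_0)$ have bounded curvature. They are graphs of functions $\gamma$ with $|\gamma'|\le1$ and $|\gamma''|\le K$. Take $x,y$ in a small disc around $x_0$, and let $\gamma,\tilde\gamma$ be the curves through them. Distinct integral curves do not meet, so $h=\tilde\gamma-\gamma$ does not change sign on an interval of fixed length around $x_1$. Moreover $|h(x_1)|\le2|x-y|$. Taylor's formula at $x_1\pm t$, with $t=|x-y|^{1/2}$, gives
\[
|h'(x_1)|\le\frac{|h(x_1)|}{t}+Kt\le K|x-y|^{1/2}.
\]
So the slopes $\gamma'(x_1)$ and $\tilde\gamma'(y_1)$ of $\xi_\eps(x)$ and $\xi_\eps(y)$ differ by at most $K|x-y|^{1/2}$. Together with the bound on the modulus this gives $|\xi_\eps(x)-\xi_\eps(y)|\le K|x-y|^{1/2}$, and we let $\eps\to0$.
\end{proof}

The last part of the proof is an instance of a known phenomenon for eikonal equations with nonsmooth right-hand side, see \cite{caca}. We next turn to the torsion problem of \cite{muta,gkr,ksw}, which corresponds to \eqref{quad} and to a constant $f$ in the following statement.

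\begin{cor}\label{ctors}
Let $d=2$, let $f$ be smooth in $\O$, and let $w$ minimize $\int_\O(H(\nabla w)-fw)\,dx$ in $H^1_0(\O)$. Then the stress $\tau=\nabla H(\nabla w)$ belongs to $C^{0,1/2}_{loc}(\O)$, and $|\tau|$ is locally Lipschitz.
\end{cor}

\begin{proof}
Since $H^*$ is uniformly convex, $H$ is of class $C^{1,1}$, and $-\dive\tau=f$. Denote by $\perp$ the rotation by $\pi/2$. In a disc we can write $\tau^\perp=\nabla u+V$, with $V$ smooth and $\curl V=-f$. The field $(\nabla w)^\perp$ is divergence free and belongs to $\partial H^*(\tau^\perp)$. So $u$ is a local minimizer of $\int H^*(\nabla u+V)\,dx$, and Theorem \ref{tmain} applies.
\end{proof}

Let us now see how the exponent $1/2$ arises in the quadratic case \eqref{quad}.

\begin{exam}\label{ex}
We identify $\R^2$ with $\mathbb C$ and put $T=1-1/\kappa\in(0,1)$. For $0\le t\le T$ let
\[
Z_t(\zeta)=\Big(1+\frac t2\Big)\zeta+\frac t2\,\zeta^{-3},\qquad|\zeta|\ge1.
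\]
These maps are injective with nonzero derivative, because $|\zeta_1^{-3}-\zeta_2^{-3}|\le3|\zeta_1-\zeta_2|$ and $t<1$. The image of the unit circle is the Jordan curve
\[
x(t,\omega):=Z_t(e^{-i\omega})=e^{-i\omega}+t\cos(2\omega)\,e^{i\omega},
\]
and a direct computation gives
\be\label{dx}
e^{-i\omega}dx=d\big((t+\tfrac12)\cos2\omega\big)-i(1-t)\cos(2\omega)\,d\omega.
\ee
The Jacobian of $(t,\omega)\mapsto x$ is thus $-(1-t)\cos^2(2\omega)$. Hence, as $t$ increases, the curves move strictly outwards, except at the four fixed points where $\cos2\omega=0$. They sweep four lunes attached to the unit disc. Define
\[
(\xi,a)=\begin{cases}
(\bar x,\ 1)&\hbox{for }|x|\le1,\\
\big(e^{i\omega},\ (1-t)^{-1}\big)&\hbox{at }x=x(t,\omega),\ 0\le t\le T,\\
(\bar\zeta,\ \kappa)&\hbox{at }x=Z_T(\zeta),\ |\zeta|\ge1.
\end{cases}
\]
The field $\xi$ is continuous, and $a\in[1,\kappa]$ is well defined and continuous away from the four points. In the first and third regions $\bar\xi$ is holomorphic. In the lunes the forms ${\rm Re}(\bar\xi\,dx)$ and $a\,{\rm Im}(\bar\xi\,dx)$ are closed, by \eqref{dx}. Therefore $\xi=\nabla v$ with $v\in C^1(\R^2)$ and $\dive(a\nabla v)=0$, and \eqref{optcond} holds. The disc is normally congested, the lunes are the mixing zone, and the exterior is the low-congestion region.

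Near one of the four points we have
\[
e^{-i\pi/4}\,x(t,\tfrac\pi4+h)=-i-(1+2t)h+O(h^2).
\]
So the points $x(0,\frac\pi4+(1+2T)h)$ and $x(T,\frac\pi4+h)$ are at distance $O(h^2)$, while the unit vectors $\nabla v$ at these points make an angle $2Th$. Hence $v\notin C^{1,\gamma}_{loc}$ for every $\gamma>1/2$.
\end{exam}

This local picture occurs in an actual optimal design.

\begin{teo}\label{tsharp}
Let $\O=(0,\pi)^2$ and let $H_1,H_2,k$ be as in \eqref{quad}, with any $\kappa>1$. There is $f\in C^\infty(\Ob)$ with zero mean such that the solution of \eqref{dual} does not belong to $C^{1,\gamma}_{loc}(\O)$ for any $\gamma>1/2$. For this $f$ every optimal flux and every optimal density is discontinuous.
\end{teo}

\begin{proof}
The critical points of $\cos x_1\cos x_2$ in $\Ob$ are the centre and the four corners. Near each of them we replace this function by its Taylor polynomial of degree two, using a radial cut-off with small support. We obtain $U\in C^\infty(\Ob)$, with the same critical points and with $\partial U/\partial n=0$ on $\partial\O$. In suitable local coordinates $y$, we have $U=\frac12{\rm Re}\,y^2$ near the centre and $U=\pm(1-|y|^2/2)$ near the corners. For large $N$ we define a pair $(u,\sigma)$ as follows.

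Away from fixed small discs around the five points, let $u=NU$ and $\sigma=\kappa\nabla u$. There $|\nabla u|>1$.

Near a corner, keep $\sigma=\kappa N\nabla U$ and let $u$ be the radial function with $\nabla u=\nabla H(\sigma)$. It can be taken equal to $NU$ where $N|y|\ge1$.

Near the centre, let $N'=(1+T/2)N$ and take $u=v(N'y)/N'$ and $\sigma=(a\nabla v)(N'y)$, with $v$ from Example \ref{ex}. Since $\nabla v(x)=\bar x/(1+T/2)+O(|x|^{-3})$ at infinity, on a fixed annulus this function differs from $NU$ by $o(1)$ in $C^1$ as $N\to\infty$. We join the two by a cut-off on that annulus, where $|\nabla u|>1$, and we set $\sigma=\kappa\nabla u$ there.

Then $\sigma\in\partial H^*(\nabla u)$, $\sigma\cdot n=0$ on $\partial\O$, and $f:=-\dive\sigma$ is smooth on $\Ob$. So $u$ solves \eqref{dual}, and it is not of class $C^{1,\gamma}$ for $\gamma>1/2$. The open sets $\{|\nabla u|<1\}$ and $\{|\nabla u|>1\}$ have a common boundary point in $\O$, so the last claim follows from \eqref{optcond}.
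\end{proof}

\begin{oss}
Multiplying $u,\sigma,f$ by a constant $c$ and $k$ by $c^2$, we can make $f^+$ and $f^-$ probability densities. Taking the product with $(0,1)^{d-2}$ gives an example in every dimension. Reversing the proof of Corollary \ref{ctors} turns Example \ref{ex} into a local minimizer of $\int H(\nabla w)\,dx$ whose stress is no better than $C^{0,1/2}$.
\end{oss}

\section{Continuity of the gradient in higher dimension}\label{shigh}

In this section $d$ is arbitrary and $V=0$. Besides \eqref{hyp} we assume that
\be\label{hyp2}
\hbox{for every }M>0,\ \phi'\hbox{ is Lipschitz on some interval }(M-\delta,M).
\ee
This holds for $F=H^*$ when $H_2-H_1$ is nondecreasing in $|\sigma|$, as in \eqref{quad}. Indeed, $H_1^*-H_2^*$ is then nondecreasing too, so that $H^*$ equals $H_2^*$ up to some radius and $H_1^*-k$ beyond it.

The proof below removes the kink of $\phi$ from a blow-up. It uses the equivalence between gradient constraints and obstacles, which is due to Brezis and Sibony \cite{brsi}.

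\begin{teo}\label{tc1}
Let $F$ satisfy \eqref{hyp} and \eqref{hyp2}, and let $f$ be locally bounded. Then every local minimizer of $\int(F(\nabla u)-fu)\,dx$ is of class $C^1$. In particular, if $H_2-H_1$ is nondecreasing in $|\sigma|$, the solution of \eqref{dual} belongs to $C^1(\O)$.
\end{teo}

\begin{proof}
It is enough to verify \eqref{vmo} at an arbitrary point, say the origin. Let $M=\lim_{r\to0}\|\nabla u\|_{L^\infty(B_r)}$; we may assume $M>0$. By compactness there is a unit vector $e$ with $\esssup_{B_r}\partial_eu\ge M$ for all small $r$. By \eqref{est1}, along a sequence $r_j\to0$ the functions $(u(r_jx)-u(0))/r_j$ converge in $H^1_{loc}(\R^d)$ to a local minimizer $v$ of $\int F(\nabla v)\,dx$. We have $|\nabla v|\le M$, and \eqref{est2}, applied to the rescaled functions, shows that
\be\label{attain}
\esssup_{B_1}\partial_ev=M.
\ee
We shall prove that $\nabla v=Me$ in $B_1$, which gives \eqref{vmo}.

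Put $\bar a=\phi'(M^-)/M$. Define $\tilde\phi=\phi$ on $[0,M]$ and $\tilde\phi'(r)=\bar ar$ for $r>M$. Then $\tilde F=\tilde\phi(|\cdot|)$ satisfies \eqref{hyp}, and $\tilde\phi'$ is Lipschitz on $(M-\delta,\infty)$. We claim that $v$ is also a local minimizer for $\tilde F$.

For $R>0$ let
\[
v^+(x)=\min_{|y|\ge R}\big(v(y)+M|x-y|\big),\qquad v^-(x)=\max_{|y|\ge R}\big(v(y)-M|x-y|\big).
\]
These functions are $M$-Lipschitz, they equal $v$ outside $B_R$, and $v^-\le v\le v^+$. Being envelopes of cones, they satisfy $|\nabla v^\pm|=M$ a.e. and $\pm\Delta v^\pm\le K/R$ in $B_{R/2}$.

Let $w$ be the unique minimizer of $\int_{B_R}\tilde F(\nabla w)\,dx$ among the functions with $v^-\le w\le v^+$ on $\R^d$. For $h\in\R^d$, the function $w_h=w(\cdot+h)+M|h|$ solves the corresponding translated problem. Since $v^\pm$ are $M$-Lipschitz, $w\wedge w_h$ is admissible for the first problem and $w\vee w_h$ for the second. On a large ball the sum of their energies equals that of $w$ and $w_h$, so uniqueness gives $w\le w_h$. Thus $|\nabla w|\le M$, and
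\[
\int_{B_R}\tilde F(\nabla w)=\int_{B_R}F(\nabla w)\ge\int_{B_R}F(\nabla v)=\int_{B_R}\tilde F(\nabla v).
\]
Hence $w=v$.

Now let $\varphi\in C_c^\infty(B_{R/2})$ and $\psi=v+\varphi$. The truncation $(\psi\wedge v^+)\vee v^-$ is admissible, so its energy is at least that of $v$. By convexity, and since $\nabla\tilde F(\nabla v^\pm)=\bar a\nabla v^\pm$ in $B_{R/2}$,
\[
\begin{split}
\int\big(\tilde F(\nabla\psi)-\tilde F(\nabla v)\big)\,dx&\ge\bar a\int\big(\nabla v^+\cdot\nabla(\psi-v^+)_+-\nabla v^-\cdot\nabla(v^--\psi)_+\big)\,dx\\
&\ge-\frac KR\int|\varphi|\,dx.
\end{split}
\]
Letting $R\to\infty$ proves the claim.

Let $v_\eps$ be the regularization of $v$ on $B_{16}$ associated with $\tilde F$, and fix a positive $\ell\in(M-\delta,M)$. For small $\eps$ we have $I\le D^2\tilde F_\eps\le KI$ on $\{|\xi|\ge\ell\}$, with $K$ independent of $\eps$. Differentiating the equation, we see that $g_\eps=\partial_ev_\eps\vee\ell$ is a subsolution of a linear equation in divergence form with these ellipticity constants. By \eqref{est2} and \eqref{attain}, both $M_\eps=\sup_{B_4}g_\eps$ and $\sup_{B_1}g_\eps$ tend to $M$. The weak Harnack inequality \cite[Theorem 8.18]{gt} gives
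\[
\int_{B_1}(M_\eps-g_\eps)\,dx\le K\inf_{B_1}(M_\eps-g_\eps)\to0.
\]
So $\partial_ev=M$ a.e. in $B_1$. Since $|\nabla v|\le M$, we conclude that $\nabla v=Me$ there.
\end{proof}

\begin{oss}
In case \eqref{quad}, the sets $\{|\nabla u|>1\}$ and $\{|\nabla u|<1\}$, on which $\theta=1$ and $\theta=0$, are therefore open in every dimension. For $d\ge3$ we do not know whether $\nabla u$ is H\"older continuous, since the counting argument of Section \ref{slip} is two-dimensional. Regularity up to $\partial\O$, and that of the boundary of the mixing zone, are not addressed here.
\end{oss}

\appendix
\section{An energy inequality}\label{Aa}

Here we prove Proposition \ref{pest}. As in \cite{fofu}, an additional integration by parts avoids any upper bound on $D^2F$.

\begin{proof}[Proof of Proposition \ref{pest}]
Both estimates pass to the limit under the $L^2$ convergence of $\xi_\eps$, so we may assume that $F$, $f$ and $u$ are smooth. Let $\sigma=\nabla F(\xi)$, $w=\xi\cdot e$ and $q=\nabla(V\cdot e)-\partial_eV$. Then
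\[
|\sigma|\le\kappa|\xi|,\qquad\nabla w=\partial_e\xi+q,\qquad\partial_e\sigma\cdot\partial_e\xi\ge|\partial_e\xi|^2.
\]
Let $\chi$ be a cut-off function and $g$ a nondecreasing function of class $C^2$. Testing \eqref{el} with $\partial_e(\chi^2g(w))$ and integrating by parts, we get
\[
\int\chi^2g'(w)|\partial_e\xi|^2\le\int\sigma\cdot\partial_e\big(\chi^2g'(w)q+g(w)\nabla\chi^2\big)-\int f\,\partial_e\big(\chi^2g(w)\big).
\]
With $g(w)=w$, Young's inequality gives the bound on $D\xi$ in \eqref{est1}. With $g(w)=v^m$, where $v=(w-\ell)_+$ and $m\ge3$, it gives
\be\label{cacc}
\int\chi^2v^{m-1}|\nabla v|^2\le Km^2\|\chi\|_{C^2}^2\int_{\{v>0\}\cap\spt\chi}(1+|\xi|+v)^4v^{m-3}.
\ee

Take $\ell=0$ and sum \eqref{cacc} over $e=\pm e_i$. For $Z=\max\{1,|\xi_1|,\dots,|\xi_d|\}$ we obtain
\[
\int\chi^2Z^{m-1}|\nabla Z|^2\le Km^2\|\chi\|_{C^2}^2\int_{\spt\chi}Z^{m+1},\qquad m\ge3.
\]
Moser's iteration yields $\sup_{B_{r'}}Z\le K(r-r')^{-K}\|Z\|_{L^4(B_r)}$ for $1/2\le r'<r<1$. The usual interpolation argument replaces $L^4$ by $L^2$, and this completes the proof of \eqref{est1}.

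For \eqref{est2} we work in $B_{1/2}$, where $|\xi|\le K_M$, and we put $A(t,r)=|\{w>t\}\cap B_r|$. We use \eqref{cacc} with $m=3$ at a level $t\ge\ell$, together with the inequality $\int\psi^2\le K|\{\psi\ne0\}|^{2/d}\int|\nabla\psi|^2$ for $\psi=\chi v^2$. This gives
\[
A(t',r')\le\frac{K_M}{(t'-t)^4(r-r')^4}\,A(t,r)^{1+2/d},\qquad t'>t\ge\ell,\quad\tfrac14\le r'<r\le\tfrac12.
\]
De Giorgi's iteration then shows that $A(\ell+\delta,1/4)=0$ for $\delta^4=K_MA(\ell,1/2)^{2/d}$, which is \eqref{est2}.
\end{proof}

\end{document}
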